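# Extreme rays of the cones of copositive and nonnegative forms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Copositive forms; Nonnegative forms; Extreme and exposed rays; Maximal faces; Severi varieties

**Abstract.** The extreme rays of the cones of copositive forms and of nonnegative forms have been described only in special cases. We ask how many parameters they depend on. Let $N$ be the dimension of the space of forms of degree $d$ in $n$ variables, and let $r=\lceil (N-1)/n\rceil$. For all but finitely many pairs with $n\ge3$ and $d\ge6$ even, we show that the forms giving extreme rays of either cone make up a set of dimension exactly $N-r$. For the same pairs, $r$ is the least dimension of a maximal face through a generic boundary point of the dual cone, that is, of the completely positive tensor cone or the moment cone. For ternary forms the formula holds in every even degree $d\ge8$, and the Zariski closure of the extreme nonnegative forms is then the Severi variety of irreducible plane curves with $r$ nodes.

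## 1. Introduction

A real form is copositive if it is nonnegative on the nonnegative orthant. Copositive quadratic forms and their duals, the completely positive matrices, give convex formulations of hard quadratic problems [1]. Copositive forms of higher degree and completely positive tensors do the same for polynomial problems [2,3]. Replacing the orthant by the whole space gives Hilbert's cone of nonnegative forms and its dual, the moment cone. In each case the extreme forms supply the inequalities that define the dual cone.

Dickinson [4] studied the matrix case through the correspondence between exposed rays of a cone and maximal faces of its dual. He asked how small a maximal face of the completely positive cone can be, and Kostyukova and Tchemisova [5] have shown that the answer grows linearly with the order. This question is tied to the size of the set of extreme rays, since smaller faces need more parameters to cover the boundary.

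Much less is known in higher degree. Blekherman, Hauenstein, Ottem, Ranestad and Sturmfels [6] found the Zariski closure of the extreme nonnegative forms that are not squares for ternary sextics and quaternary quartics. To our knowledge, apart from the cases where all nonnegative forms are sums of squares, these are the only cases in which the dimension of the set of extreme nonnegative forms has been found. Hilbert's perturbation method has been developed in [7], and the faces given by suitable general sets of zeros are studied in [8].

In this paper we find this dimension for all but finitely many pairs $(n,d)$ with $n\ge3$ variables and even degree $d\ge6$. For both the copositive and the nonnegative forms it is

$$N-\left\lceil\frac{N-1}{n}\right\rceil,\qquad\text{where }N=\binom{n+d-1}{d}.$$

The same answer holds for the forms that are nonnegative on any closed semialgebraic cone with nonempty interior (Theorem 6.1). The extreme forms therefore depend on about a fraction $1-1/n$ of all the coefficients, whereas squares depend on only $\binom{n-1+d/2}{n-1}$ parameters. We do not list the exceptional pairs, but $(3,6)$ is one of them.

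Section 2 relates the dimension of the extreme rays to the maximal faces of the dual, in the spirit of [4,9], and gives the upper bound. For the lower bound we need a nonnegative form that is determined by as few zeros as this count allows. Unless $n$ divides $N-1$, these zeros cannot be in general position, so interpolation theorems for general points do not suffice. We show that a failure would produce a form singular along a variety that passes through many general points and has a small Hilbert function. Sections 3 and 4 prove that no such variety exists, using the stationarity argument of [10] and the specialisation method of [11]. Section 5 constructs the forms, adapting the contact loci of [12], and Section 6 contains the main theorem. In Section 7 we use theorems of Harris [13] and Treger [14] to find the Zariski closure of the extreme nonnegative ternary forms in every even degree above six.

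Our notation is as follows, where $X\subseteq\mathbb R^n$ is a closed semialgebraic cone with nonempty interior:

$$\begin{aligned}
&\text{Dimensions,}&& m:=n-1,\quad N_j:=\tbinom{m+j}{m},\quad N:=N_d,\quad r:=\lceil (N-1)/n\rceil,\\
&\text{Space of forms,}&& V:=\mathbb R[x_1,\dots,x_n]_d,\\
&\text{Forms nonnegative on }X,&& \mathcal P(X):=\{f\in V\mid f(x)\ge0\text{ for all }x\in X\},\\
&\text{Copositive forms,}&& \mathcal C^{n,d}:=\mathcal P(\mathbb R^n_+),\\
&\text{Nonnegative forms,}&& \mathcal P^{n,d}:=\mathcal P(\mathbb R^n),\\
&\text{Exposed face,}&& \mathcal F(\mathcal K,a):=\{x\in\mathcal K\mid\langle x,a\rangle=0\}\quad(a\in\mathcal K^*).
\end{aligned}$$

If $d$ is even or $X=\mathbb R^n_+$, then $\mathcal P(X)$ is a proper cone. Its dual consists of the finite sums of evaluations at points $x\in X$, which may be identified with the tensors $x^{\otimes d}$. As in [4], $\operatorname{Ext}(\mathcal K)$ and $\operatorname{Exp}(\mathcal K)$ are the sets of nonzero elements giving extreme and exposed rays, so their dimensions include one parameter for scaling.

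Zeros of forms are points of projective space. Derivatives are taken in an affine chart containing the points under discussion. We use standard facts about semialgebraic sets [15]. In particular, such a set contains an analytic manifold of the same dimension on which finitely many given semialgebraic maps or choices are analytic and of constant rank.

We close the introduction with three known results.

**Theorem 1.1.** *Let $\mathcal K$ be a proper cone.*

(i) $\operatorname{Exp}(\mathcal K)\subseteq\operatorname{Ext}(\mathcal K)\subseteq\operatorname{cl}(\operatorname{Exp}(\mathcal K))$.

(ii) *If $a\in\operatorname{Exp}(\mathcal K)$, then $\mathcal F(\mathcal K^*,a)$ is a maximal face of $\mathcal K^*$.*

(iii) *For $j\ge3$, being singular at $b$ general points of $\mathbb P^m$ imposes $\min\{(m+1)b,N_j\}$ conditions on forms of degree $j$, unless $(m,j,b)$ is one of $(2,4,5)$, $(3,4,9)$, $(4,3,7)$, $(4,4,14)$.*

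**Proof.** Parts (i) and (ii) are [4, Theorems 2.12 and 2.20]. Part (iii) is the Alexander–Hirschowitz theorem [11]. □

## 2. Typical maximal faces of proper cones

Let $\mathcal K\subseteq\mathbb R^N$ be a semialgebraic proper cone. Let $\Omega$ be the set of points near which $\operatorname{bd}(\mathcal K^*)$ is a $C^2$ hypersurface whose inward unit normal $\nu$ has constant rank. Then $\Omega$ is semialgebraic, open and dense in the boundary, and its complement there has dimension at most $N-2$.

The supporting hyperplane at $x\in\Omega$ is unique. Hence $\nu(x)\in\operatorname{Exp}(\mathcal K)$, and $\mathcal F(\mathcal K^*,\nu(x))$ is a maximal face.

**Definition 2.1.** The faces $\mathcal F(\mathcal K^*,\nu(x))$ with $x\in\Omega$ are the *typical* maximal faces of $\mathcal K^*$.

The next theorem is a version of the duality studied by Sinn [9].

**Theorem 2.2.** *The positive multiples of $\nu(\Omega)$ are dense in $\operatorname{Ext}(\mathcal K)$. If $c$ is the least dimension of a typical maximal face of $\mathcal K^*$, then*
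$$\dim\operatorname{Exp}(\mathcal K)=\dim\operatorname{Ext}(\mathcal K)=N-c.$$

**Proof.** Let $a\in\operatorname{Exp}(\mathcal K)$ be a unit vector, and choose $x\in\operatorname{bd}(\mathcal K^*)$ such that $\mathcal F(\mathcal K,x)$ is the ray of $a$. Take $x_j\in\Omega$ tending to $x$. Every limit point of $\nu(x_j)$ is a unit vector in $\mathcal F(\mathcal K,x)$, so it equals $a$. With Theorem 1.1(i) this proves density.

Near $x\in\Omega$, the face $\mathcal F(\mathcal K^*,\nu(x))$ coincides with the fibre of $\nu$. Its dimension is therefore $N-1-\operatorname{rank}d\nu_x$. It follows that $\dim\nu(\Omega)=N-1-c$. Taking positive multiples adds one to the dimension, and taking the closure does not change it. □

For cones of forms we can bound $c$ by counting parameters.

**Lemma 2.3.** *Let $d$ be even or $X=\mathbb R^n_+$. Every typical maximal face of $\mathcal P(X)^*$ has dimension at least $r$.*

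**Proof.** If one such face has dimension $c$, then faces of dimension $c$ cover an open part of the boundary. Each is generated by the evaluations it contains. By Carathéodory's theorem, this part of the boundary lies in the image of the polynomial map $(x_1,\dots,x_c)\mapsto\sum_i x_i^{\otimes d}$ on $(\mathbb R^n)^c$. Thus $nc\ge N-1$. □

## 3. Interpolation at general points

**Throughout Sections 3–5 we assume that $n\ge3$, $d\ge6$, and $n+d$ exceeds a sufficiently large absolute constant.** In Sections 3 and 4 we work over $\mathbb C$.

Let $a_j=\binom{m-1+j}{m-1}$ be the dimension of the space of forms of degree $j$ on a hyperplane of $\mathbb P^m$, and put $\kappa=a_d/m$. Then
$$N=(m+d)\kappa,\qquad N_{d-1}=d\kappa,\qquad \kappa\le a_{d-1}.\tag{1}$$
As $n+d\to\infty$ we have
$$\frac{\kappa}{n^4}\to\infty,\qquad\text{and, for }n\ge4,\quad\frac{a_d-a_{d-1}}{n^4}\to\infty.\tag{2}$$
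Indeed, both numerators increase without bound in $d$, and at $d=6$ they are polynomials in $n$ of degrees five and six.

For a finite scheme $Z\subset\mathbb P^m$ and a given degree $j$, let $\langle Z\rangle$ be the space of linear functionals that annihilate the forms vanishing on $Z$. We call $Z$ *independent* in degree $j$ if $\dim\langle Z\rangle$ equals its length. Subschemes of independent schemes are independent. Simple, double and triple points have lengths $1$, $n$ and $\tau=\binom{n+1}2$.

The first lemma uses the stationarity argument of Blomenhofer and Casarotti [10, Lemma 3.2], which builds on work of Ådlandsvik and Nenashev.

**Lemma 3.1.** *Let $j\in\{d-1,d\}$. A union of general simple points, general double points and at most $2n$ general triple points is independent in degree $j$ if its length is at most $N_j-n^3$.*

**Proof.** Let $W$ be the dual of the space of forms of degree $j$. Let $\Sigma(a,b)\subseteq W$ be the span of $a$ general triple points and $b$ general double points. Let $U$ be the span of one further double or triple point, which we may fix by homogeneity. Put $\beta(a,b)=\dim(\Sigma(a,b)\cap U)$.

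Suppose that $\beta(a,b)=\beta(a+1,b+1)>0$. Replacing one of the $a+b$ points by another general point of the same multiplicity does not change $\Sigma(a,b)\cap U$, since both intersections equal a common $\Sigma(a+1,b+1)\cap U$. Replacing all the points in turn, we find a nonzero vector that lies in $\Sigma(a,b)$ for a general choice of the points. The vectors with this property form a $\mathrm{GL}_n$-invariant subspace. As $W$ is irreducible, $\Sigma(a,b)=W$.

So once $\beta$ is positive, it increases strictly under $(a,b)\mapsto(a+1,b+1)$ until $W$ is filled. Since $\beta\le\dim U$, we get
$$\beta(a,b)>0\quad\Rightarrow\quad N_j\le a\tau+bn+(\tau+n)\dim U.$$

We add the triple points first. A dependence among them would give $N_j\le\tau(\tau+3n)$, contrary to (1) and (2). We then add the double points, and no dependence arises because $(\tau+n)n\le n^3$. Finally, each general simple point imposes a new condition as long as a nonzero form remains. □

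For points $p_1,\dots,p_\ell$ and $J\subseteq\{1,\dots,\ell\}$, let $Z_J$ consist of a double point at $p_i$ for $i\in J$ and a simple point at $p_i$ otherwise. Its length is $\ell+m|J|$. We can add to it an *arbitrary* scheme of length two.

**Lemma 3.2.** *Let $p_1,\dots,p_\ell$ be general and let $\ell+m|J|\le N-2n^3$. Then $Z_J\cup Y$ is independent in degree $d$ for every scheme $Y$ of length two that is disjoint from these points.*

**Proof.** Otherwise, for a Zariski dense set of configurations there is a nontrivial relation
$$\sum_i\bigl(c_ih(p_i)+\partial_{u_i}h(p_i)\bigr)+\eta(h)=0\quad\text{for all }h\text{ of degree }d.\tag{3}$$
Here $u_i=0$ for $i\notin J$, and $\eta(h)$ is either $bh(q)+b'h(q')$ or $bh(q)+\partial_vh(q)$.

These data form a constructible set dominating the space of configurations. We can therefore choose them holomorphically over some Euclidean open set. After shrinking it, each $u_i$ is either identically zero or nowhere zero. We replace $J$ by $\{i\mid u_i\ne0\}$.

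At a given configuration, all first derivatives of $\eta$ lie in a space $U$ of dimension at most $2n$. In the first case $U$ is spanned by the double points at $q$ and $q'$. In the second it is spanned by the double point at $q$ and the functionals $h\mapsto\partial_w\partial_vh(q)$. Differentiating (3) with respect to $p_i$ in the direction $w$ shows that
$$h\mapsto c_i\partial_wh(p_i)+\partial_w\partial_{u_i}h(p_i)\tag{4}$$
belongs to $\langle Z_J\rangle+U$.

Suppose that $(c_i,u_i)\ne0$ for four indices. Raising the multiplicities of these four points by one adds at most $n^3$ to the length of $Z_J$, so the result is independent by Lemma 3.1. The functionals (4) for these indices then span $4m$ dimensions modulo $\langle Z_J\rangle$. This is impossible, as $4m>2n$.

Hence at most three of the points occur in (3). They are linearly independent, so some quadric $Q$ vanishes at them and at no point of $Y$. Substituting $h=Q^2g$, with $g$ arbitrary of degree $d-4\ge1$, gives $\eta=0$. Now (3) is a dependence in $Z_J$, contrary to Lemma 3.1. □

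## 4. Varieties through many general points

For an algebraic set $S\subseteq\mathbb P^m$, let $\varphi_S(j)$ be its Hilbert function, the number of conditions that it imposes on forms of degree $j$. We use two elementary estimates.

First, if $Z$ is independent in degree $j$, then $\varphi_S(j)$ is at least the length of $Z\cap S$. If $S$ has dimension at least $s$ at $p$, then it meets the double point at $p$ in length at least $s+1$. If $s\ge1$, it meets the triple point in length at least $s+2$.

Second, let $S$ be a finite union of irreducible varieties, let $\Lambda$ be a hyperplane, and let $S'$ be the union of those varieties that are not contained in $\Lambda$. Restricting forms to $\Lambda$ gives
$$\varphi_S(j)\ge\varphi_{S\cap\Lambda}(j)+\varphi_{S'}(j-1).\tag{5}$$

We also need a numerical inequality. What matters is that its constant exceeds two.

**Lemma 4.1.** *We have*
$$\sum_{j=0}^{d-2}\min\{\kappa,a_j\}\ge\frac{41}{20}\cdot\frac{(d-1)\kappa}{n}.$$

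**Proof.** Let $q$ be the number of indices $j\le d-2$ with $a_j>\kappa$. If $q=0$, the sum is $N_{d-2}=d(d-1)\kappa/(n+d-2)$, and the result follows from $dn/(n+d-2)\ge18/7$.

Let $q\ge1$, and let $i=d-1-q\ge1$ be the first index with $a_i>\kappa$. Since $\sum_{j<i}a_j=ia_i/m$, the sum is at least
$$\kappa\left(q+\frac im\right)=\kappa\,\frac{d-1+(m-1)q}{m}.$$
This gives the result if $q\ge\frac{11}{10}(d-1)/n$.

Otherwise $i>q(10m-1)/11$ and $i>(d-1)/2$. Put $\theta=11(m-1)/(10m-1)$, so that $q(m-1)/i<\theta<11/10$. Then
$$m\le\frac{a_d}{a_{i-1}}=\prod_{j=i}^{d}\left(1+\frac{m-1}{j}\right)\le\exp\left(\theta+\frac{2(m-1)}{i}\right).$$
The right side is below $e^{3\theta}$, so $m<28$. Also $e^\theta<m$ for every $m\ge2$, so the inequality bounds $i$, and hence $d$. Our standing assumption excludes these finitely many pairs. □

If $S$ has dimension $s_i$ at general points $p_i$, then double points give the bound $\varphi_S(d)\ge\sum_i(s_i+1)$. The next theorem improves on this even when the double points use up nearly all of the $N$ available conditions.

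**Theorem 4.2.** *Let $\ell\le N/n$ and let $p_1,\dots,p_\ell$ be general. For each $i$, let $S_i\ni p_i$ be any irreducible variety of dimension $s_i\le m-1$ and degree at most $d^m$. Put $S=\bigcup_iS_i$ and $J=\{i\mid s_i\ge1\}$. If $\ell+m|J|>N-3n^3$, then*
$$\varphi_S(d)\ge\sum_{i=1}^{\ell}(s_i+1)+2n.$$

**Proof.** There are finitely many choices of the $s_i$, so we fix one, with $s_1\ge\dots\ge s_\ell$.

Consider the tuples consisting of points $p_i$, effective cycles through $p_i$ of dimension $s_i$ and degree at most $d^m$, and a space of forms of codimension $\sum_i(s_i+1)+2n-1$ vanishing on the supports of these cycles. They form a closed subset of a product of projective spaces, Chow varieties and a Grassmannian. Its projection to $(\mathbb P^m)^\ell$ is closed, and is the set of configurations for which the conclusion can fail. It is therefore enough to find one configuration for which the conclusion holds for all choices of the $S_i$.

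Let $k_1=\lfloor\kappa\rfloor$ and $k_0=\ell-k_1$. Choose $p_1,\dots,p_{k_1}$ general in a hyperplane $\Lambda$, and the other $k_0$ points general in $\mathbb P^m$. The hypothesis gives $|J|>N/n-5n^2$. By (1) and (2),
$$|J|\ge k_1+2n,\qquad nk_0\le(d-1)\kappa+n.\tag{6}$$

Let $\mathcal T=\{i\le k_1\mid S_i\not\subseteq\Lambda\}$ and $t=|\mathcal T|$. The double points of $\Lambda$ at $p_1,\dots,p_{k_1}$ are independent in degree $d$ by Theorem 1.1(iii). Hence
$$\varphi_{S\cap\Lambda}(d)\ge\sum_{i\le k_1}(s_i+1)-t.$$
By (5), it remains to show that
$$\varphi_{S'}(d-1)\ge t+\sum_{i>k_1}(s_i+1)+2n.\tag{7}$$

*Case 1: $t\le\kappa-n^3$.* Let $Z$ consist of triple points at $p_{k_1+1},\dots,p_{k_1+2n}$ and double points at the remaining points off $\Lambda$. Its length is at most $nk_0+n^3-n$, so by (1), (2), (6) and Lemma 3.1 it is independent in degree $d-1$.

By Theorem 1.1(iii), the forms of degree $d-2$ vanishing on $Z$ make up a space of dimension at most $\max\{0,N_{d-2}-nk_0\}$. So the forms of degree $d-1$ vanishing on $Z$ restrict to a space on $\Lambda$ of dimension at least
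$$N_{d-1}-(nk_0+n^3-n)-\max\{0,N_{d-2}-nk_0\}\ge\min\{\kappa,a_{d-1}\}-n^3\ge t.$$
Thus $Z\cup\{p_i\mid i\in\mathcal T\}$ is independent in degree $d-1$. For our general configuration this holds simultaneously for all subsets $\mathcal T$ of this size. By (6), the indices of the triple points belong to $J$. Intersecting the scheme with $S'$ now gives (7).

*Case 2: $t>\kappa-n^3$.* Put $s=s_{k_1}\ge1$ and $\sigma=(s-1)/(m-1)$. The set $A=\Lambda\cap\bigcup_{i\in\mathcal T}S_i$ has dimension at least $s-1$ at $t$ general points of $\Lambda$. We claim that
$$\varphi_A(j)\ge\sigma a_j+(1-\sigma)\min\{t,a_j\}-m\qquad(0\le j\le d-1).\tag{8}$$

If $a_j\le t$ or $s=1$, this follows by using the $t$ simple points. Otherwise $m\ge3$, and (2) gives $j\ge5$ and $a_j\le a_{d-1}\le mt$. We can then double $b=\lfloor(a_j-t)/(m-1)\rfloor\le t$ of the points inside $\Lambda$, and the scheme remains independent by Theorem 1.1(iii). This gives $\varphi_A(j)\ge t+(s-1)b$, which implies (8).

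Applying (5) repeatedly to $\bigcup_{i\in\mathcal T}S_i$, and using (1) and (8), we obtain
$$\varphi_{S'}(d-1)\ge\sum_{j=0}^{d-1}\varphi_A(j)\ge\sigma d\kappa+(1-\sigma)\Bigl(t+\sum_{j=0}^{d-2}\min\{t,a_j\}\Bigr)-md.$$
On the other hand, $s_i\le s$ for $i>k_1$, and $(s+1)/n=\sigma+2(1-\sigma)/n$. By (6), the right side of (7) is at most
$$t+\Bigl(\sigma+\frac{2(1-\sigma)}n\Bigr)(d-1)\kappa+3n.$$
The first of these bounds exceeds the second by
$$\sigma(\kappa-t)+(1-\sigma)\Bigl[\sum_{j=0}^{d-2}\min\{t,a_j\}-\frac{2(d-1)\kappa}n\Bigr]-md-3n.$$
We have $\min\{t,a_j\}\ge(t/\kappa)\min\{\kappa,a_j\}$, and $t/\kappa\to1$ by (2). By Lemma 4.1 the square bracket is at least $(d-1)\kappa/(40n)$. Since $1-\sigma\ge1/n$, the whole expression is at least
$$\frac{(d-1)\kappa}{40n^2}-n(d+3),$$
which is positive by (2). □

## 5. Nonnegative forms with round zeros

We return to real forms, and let $d$ be even. From now on, a configuration of $\ell\le N/n$ points is *general* if it lies in a fixed nonempty Zariski open set on which Lemma 3.2 and Theorem 4.2 hold. Note that Lemma 3.2 always applies when $|J|\le2$.

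A zero of a nonnegative form is *round* if the Hessian there is positive definite. We call $f\in\mathcal P^{n,d}$ *$k$-nodal* if it has exactly $k$ real zeros, all of them round. For a tuple $\Gamma=(p_i)$ of real points, let $E(\Gamma)\subseteq V$ be the space of forms singular at every $p_i$. We write $H_i(f)$ for the Hessian of $f$ at $p_i$.

We begin with a version of Hilbert's perturbation argument (compare [7]).

**Lemma 5.1.** *Let $f$ be $k$-nodal with zeros $p_1,\dots,p_k$. Every $f'$ near $f$ has a unique critical point $p_i(f')$ near $p_i$, and $f'$ is $k$-nodal if it vanishes at these $k$ points. If the evaluations at the $p_i$ are linearly independent, these $k$-nodal forms make up a manifold $M$ of dimension $N-k$, with*
$$T_fM=\{h\mid h(p_i)=0\text{ for all }i\},\qquad dp_i(h)=-H_i(f)^{-1}\nabla h(p_i).$$

**Proof.** Forms near $f$ are strictly convex on fixed small balls around the $p_i$, and positive outside them. The rest follows from the implicit function theorem, because the critical value $f'\mapsto f'(p_i(f'))$ has differential $h\mapsto h(p_i)$. □

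The next lemma turns a family of degenerate singular points into a variety with a small Hilbert function. The idea is that of Terracini's contact loci; see [12].

**Lemma 5.2.** *Let $B$ be a real analytic manifold and let $\pi:B\to V\setminus\{0\}$ be analytic of constant rank $\rho$. Let $p_1(b),\dots,p_\ell(b)$ be real singular points of $\pi(b)$ depending analytically on $b$. Fix $b_0\in B$, and put $K_i=\ker H_i(\pi(b_0))$. Then there are irreducible complex varieties $S_i\ni p_i(b_0)$, of dimension at most $m-1$ and degree at most $d^m$, such that:*

(i) *their union $S$ satisfies $\varphi_S(d)\le N-\rho$;*

(ii) *$\dim S_i=\dim K_i$ whenever $dp_i$ maps $\ker d\pi_{b_0}$ onto $K_i$.*

**Proof.** Put $g=\pi(b_0)$. By the constant rank theorem, the fibre $\Phi$ of $\pi$ near $b_0$ is a manifold with tangent space $\ker d\pi_{b_0}$, and the image $L$ of $d\pi$ is constant along it. Differentiating the identity $\pi(b)(p_i(b))=0$ shows that $L$ vanishes on each $p_i(\Phi)$.

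If the condition in (ii) fails, take $S_i=\{p_i(b_0)\}$. If it holds, then $p_i(\Phi)$ contains a connected analytic manifold of dimension $\dim K_i$ through $p_i(b_0)$, and we let $S_i$ be its complex Zariski closure. This variety is irreducible and lies in the singular locus of $g$. The Zariski tangent space of that locus at $p_i(b_0)$ is contained in $K_i\otimes\mathbb C$, so $S_i$ is a component of it, of dimension $\dim K_i$. Bézout's theorem bounds the degree, and $\dim S_i<m$ because $g\ne0$. Finally, $L$ has dimension $\rho$ and vanishes on $S$, which gives (i). □

We can now add one zero at a time.

**Lemma 5.3.** *Let $n\ell\le N-2$. Suppose that there is an $\ell$-nodal form whose zeros $\Gamma$ satisfy $\dim E(\Gamma)=N-n\ell$. Then there is an $(\ell+1)$-nodal form whose first $\ell$ zeros are general.*

**Proof.** The equations defining $E(\Gamma)$ are independent, so this space varies continuously with $\Gamma$. By Lemma 5.1, the hypothesis holds on a nonempty semialgebraic open set $\mathcal U$ of general configurations.

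The manifold $\mathcal I=\{(\Gamma,f)\mid\Gamma\in\mathcal U,\ f\in E(\Gamma)\}$ has dimension $N-\ell$. Its tangent vectors $(\delta,h)$ are given by
$$h(p_i)=0,\qquad\nabla h(p_i)+H_i(f)\delta_i=0\qquad(i=1,\dots,\ell).\tag{9}$$
In each fibre, $E(\Gamma)\cap\mathcal P^{n,d}$ is a proper cone of dimension at least two, and the $\ell$-nodal forms lie in its interior. Let $B\subset\mathcal I$ consist of the nonzero boundary points of these cones. Then $\dim B=N-\ell-1$. Write $\pi(\Gamma,f)=f$. We prove two statements, each valid outside a subset of $B$ of smaller dimension.

*(a) The zeros $p_1,\dots,p_\ell$ remain round.* Otherwise, after relabelling, there is an analytic manifold $B_0\subseteq B$ of dimension $N-\ell-1$ on which the kernels $K_i=\ker H_i(f)$ have constant dimensions $s_i$, with $s_1\ge1$. We may choose a nonzero $u\in K_1$ analytically. Differentiating $u^{\mathsf T}H_1(f)u=0$ shows that the tangent vectors of $B_0$ satisfy
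$$\partial_u^2h(p_1)+\partial_u^2\partial_{\delta_1}f(p_1)=0.\tag{10}$$
This equation fails at $(0,h)$ when $h\in E(\Gamma)$ is $\ell$-nodal. It therefore defines the tangent hyperplane of $B_0$ in $\mathcal I$.

Since $f\ge0$, its cubic Taylor term at $p_1$ vanishes on $K_1$. So every $(\delta,0)$ with $\delta\in\bigoplus_iK_i$ satisfies (9) and (10). Thus the kernel of $d\pi$ on $B_0$ is $\bigoplus_iK_i$, and its rank is $N-\ell-1-\sum_is_i$. Lemma 5.2 gives varieties $S_i$ of dimension $s_i$ with
$$\varphi_S(d)\le\sum_i(s_i+1)+1.$$
Put $J=\{i\mid s_i\ge1\}$. If $\ell+m|J|\le N-2n^3$, apply Lemma 3.2 with $Y$ consisting of two further points of $S_1$. This gives $\varphi_S(d)\ge\sum_i(s_i+1)+2$, a contradiction. In the remaining case Theorem 4.2 gives a contradiction.

*(b) There is exactly one further zero, and it is round.* When the first $\ell$ zeros are round, a boundary form must have a further zero $q$. Suppose that, on a manifold $B_0\subseteq B$ of dimension $N-\ell-1$, there is either a second further zero $q'$ or a nonzero vector $v$ in the kernel of the Hessian at $q$. Choose these analytically.

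Differentiating as in (9), every $h$ in the image of $d\pi$ vanishes at $p_1,\dots,p_\ell,q$, and satisfies $h(q')=0$ or $\partial_vh(q)=0$ respectively. These $\ell+2$ conditions are independent by Lemma 3.2 with $J=\emptyset$. However, $d\pi$ is injective by (a) and (9), so its image has codimension $\ell+1$. This contradiction proves (b), and with it the lemma. □

The new zero may be in special position. We show that, after a small perturbation, the zeros nevertheless impose as many conditions as possible.

**Lemma 5.4.** *Let $\ell\le N/n$ and $k=\ell+1$. Arbitrarily near any $k$-nodal form whose first $\ell$ zeros are general, there is a $k$-nodal form whose zeros $\Gamma$ satisfy*
$$\dim E(\Gamma)=\max\{N-nk,1\}.$$

**Proof.** By Lemma 3.2 the evaluations at the $k$ zeros are independent, so Lemma 5.1 gives a manifold $M$ of dimension $N-k$. We pass to a semialgebraic open subset on which the first $\ell$ zeros are general and $e=\dim E(\Gamma)$ is constant. Certainly $e\ge\max\{N-nk,1\}$. Suppose that the inequality is strict.

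*Step 1: the space of relations.* Define
$$R(\Gamma)=\Bigl\{u\in(\mathbb R^m)^k\Bigm|\sum_i\partial_{u_i}h(p_i)=0\text{ for all }h\in V\text{ vanishing on }\Gamma\Bigr\}.$$
Its dimension is $mk-(N-k-e)>0$. A nonzero $u\in R(\Gamma)$ gives a dependence in $Z_J\cup Y$, where $J=\{i\le\ell\mid u_i\ne0\}$ and $Y$ is a scheme of length two at $p_k$. Lemma 3.2 therefore gives
$$\ell+m\,\bigl|\{i\le\ell\mid u_i\ne0\}\bigr|>N-2n^3.\tag{11}$$
In particular, $u$ has at least three nonzero blocks.

*Step 2: invariance under the Hessians.* Write $H(f)$ for the block diagonal matrix with blocks $H_i(f)$. The differential of the map sending $f\in M$ to its zeros has kernel $E(\Gamma)$. After shrinking $M$, the image of this map is a manifold $\Theta$ of dimension $N-k-e$. By Lemma 5.1, the normal space to $\Theta$ at $\Gamma$ is $H(f)R(\Gamma)$.

For $g\in E(\Gamma)$ and small $t$, the form $f+tg$ lies in $M$ and has the same zeros as $f$. Hence $H(f+tg)R(\Gamma)=H(f)R(\Gamma)$. It follows that
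$$A_g:=H(f)^{-1}H(g)$$
preserves $R(\Gamma)$.

From now on orthogonality refers to the inner product given by the positive definite matrix $H(f)$. For this inner product $A_g$ is self-adjoint, different blocks are orthogonal, and $T_\Gamma\Theta=R(\Gamma)^\perp$.

*Step 3: a family of degenerate forms.* The manifold $\mathcal E=\{(\Gamma,g)\mid\Gamma\in\Theta,\ g\in E(\Gamma)\}$ has dimension $N-k$. Let $B\subset\mathcal E$ consist of the pairs with $g\ne0$ and $R(\Gamma)\cap\ker H(g)\ne0$.

In each fibre, $B$ is the set of nonzero solutions of $\det(A_g|_{R(\Gamma)})=0$, and $f$ is not a solution. A self-adjoint operator has a real eigenvalue, so $B$ meets every line $g+\mathbb Rf$ with $g\notin\mathbb Rf$. Since $e\ge2$, we get $\dim B=N-k-1$.

Choose an analytic manifold $B_0\subseteq B$ of this dimension on which $\pi(\Gamma,g)=g$ has constant rank $\rho$. Fix $(\Gamma,g)\in B_0$ and a form $f\in M$ with zeros $\Gamma$. Put
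$$K_i=\ker H_i(g),\qquad K=\bigoplus_{i=1}^kK_i=\ker A_g,\qquad R_0=R(\Gamma)\cap K\ne0.$$

Every $\delta\in T_\Gamma\Theta$ lifts to a tangent vector $(\delta,h)$ of $\mathcal E$, where $h(p_i)=0$ and $\nabla h(p_i)=-H_i(g)\delta_i$. The lift is unique up to adding an element of $E(\Gamma)$ to $h$. So we can take $h=0$ precisely when $\delta\in K$, and the kernel of $d\pi$ on $\mathcal E$ is $K\cap R(\Gamma)^\perp$.

As $R(\Gamma)$ is invariant under the self-adjoint operator $A_g$, this kernel is the orthogonal complement of $R_0$ in $K$. The kernel $K'$ of $d\pi$ on the hypersurface $B_0$ is therefore the orthogonal complement in $K$ of $R_0+\mathbb Rw$, for some $w\in K$, possibly zero. In particular $\dim K'\le\dim K-1$, so
$$N-\rho\le k+\dim K.\tag{12}$$

*Step 4: the contradiction.* The projection $K'\to K_i$ fails to be onto only if $R_0+\mathbb Rw$ contains a nonzero vector of $K_i$. If this happened for two indices, then $R_0$ would contain a nonzero vector with at most two nonzero blocks, contrary to Step 1.

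So Lemma 5.2, applied to $p_1,\dots,p_\ell$, gives varieties $S_i$ whose dimensions $s_i$ equal $\dim K_i$ with at most one exception. Applying (11) to a nonzero vector of $R_0$, we see that $J=\{i\le\ell\mid s_i\ge1\}$ satisfies $\ell+m|J|>N-3n^3$. But (12) gives
$$\varphi_S(d)\le k+\dim K\le\sum_{i=1}^{\ell}(s_i+1)+1+2m<\sum_{i=1}^{\ell}(s_i+1)+2n.$$
This contradicts Theorem 4.2. □

## 6. Dimension of the extreme rays and of the typical maximal faces

Combining the previous sections gives our main result.

**Theorem 6.1.** *The following hold for all but finitely many pairs $(n,d)$ with $n\ge3$ and $d\ge6$ even. Here $X\subseteq\mathbb R^n$ is any closed semialgebraic cone with nonempty interior, and the exceptional pairs do not depend on $X$.*

(i) $\dim\operatorname{Exp}(\mathcal P(X))=\dim\operatorname{Ext}(\mathcal P(X))=N-r$.

(ii) *The least dimension of a typical maximal face of $\mathcal P(X)^*$ is $r$.*

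(iii) *$\operatorname{Exp}(\mathcal P(X))$ contains a manifold of dimension $N-r$ consisting of $r$-nodal forms. These forms give simplicial maximal faces of dimension $r$, which cover a nonempty open part of $\operatorname{bd}(\mathcal P(X)^*)$.*

*In particular, these statements hold for $\mathcal C^{n,d}$ and for $\mathcal P^{n,d}$.*

**Proof.** Start from a positive definite form, which is $0$-nodal. Since $n(r-1)\le N-2$, we can apply Lemmas 5.3 and 5.4 successively for $\ell=0,\dots,r-1$. As $N-nr\le1$, we obtain an $r$-nodal form $f$ whose zeros $\Gamma$ have independent evaluations and satisfy $E(\Gamma)=\mathbb Rf$.

A linear change of variables moves any finite set of projective points into any given nonempty open set. We may therefore assume that the zeros are represented by interior points of $X$. All these properties persist near $f$ in the manifold $M$ of Lemma 5.1, which has dimension $N-r$. We shrink $M$ accordingly.

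Let $f'\in M$. A form in $\mathcal P(X)$ that vanishes at the zeros of $f'$ is singular there, and so is a multiple of $f'$. Hence every strictly positive combination of the evaluations at these zeros exposes the ray of $f'$. This gives $\dim\operatorname{Exp}(\mathcal P(X))\ge N-r$. Parts (i) and (ii) now follow from Theorem 2.2 and Lemma 2.3.

The face $\mathcal F(\mathcal P(X)^*,f')$ is generated by $r$ independent evaluations, and it is maximal by Theorem 1.1(ii). A point of its relative interior determines the ray of $f'$. The union of these faces thus has dimension $(N-r-1)+r=N-1$, which proves (iii). □

For copositive forms we also obtain an asymptotic formula that includes the odd degrees.

**Corollary 6.2.** *For fixed $n\ge3$,*
$$\lim_{d\to\infty}\frac{\dim\operatorname{Ext}(\mathcal C^{n,d})}{\dim\mathcal C^{n,d}}=1-\frac1n.$$

**Proof.** The upper bound follows from Theorem 2.2 and Lemma 2.3. For even $d$ the lower bound is Theorem 6.1.

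For odd $d$, let $f\in\operatorname{Ext}(\mathcal C^{n,d-1})$ and suppose that $x_1f=g+h$ with $g,h$ copositive. Both summands vanish on the facet $x_1=0$ of the orthant. They are therefore divisible by $x_1$, with copositive quotients. Hence $x_1f$ is extreme, and the result follows because $N_{d-1}/N_d\to1$. □

## 7. Extreme rays of the cone of nonnegative ternary forms

For $n=3$ the theory of plane curves lets us remove the assumption that $d$ is large, and identify the whole Zariski closure of the extreme forms. Here $r=\lceil d(d+3)/6\rceil$.

For $0\le\gamma\le\binom{d-1}2$, let $\operatorname{Sev}(d,\gamma)$ be the closure of the set of complex forms that define irreducible nodal curves of degree $d$ and geometric genus $\gamma$. Such curves have $\delta=\binom{d-1}2-\gamma$ nodes. We recall the facts that we need.

**Theorem 7.1.**

(i) *$\operatorname{Sev}(d,\gamma)$ is irreducible of dimension $N-\delta$. It contains the equation of every irreducible curve of degree $d$ and geometric genus at most $\gamma$.*

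(ii) *The nodes of a reduced nodal plane curve of degree $d$ impose independent conditions on forms of degree $d$, and can be smoothed independently.*

(iii) *If $\delta\ge d(d+3)/6$ and $(d,\delta)\ne(6,9)$, then the map sending an irreducible curve of degree $d$ with $\delta$ nodes to its set of nodes is birational onto its image.*

**Proof.** For (i) see Harris [13], and for (ii) see [16, Section 4.7]. Part (iii) is the main theorem of Treger [14]. □

For a nonzero form $f$ of degree $d$, let $\gamma(f)$ be the least $\gamma$ with $f\in\operatorname{Sev}(d,\gamma)$. General curves from two Severi varieties meet transversally, and smoothing one intersection point gives an irreducible curve whose genus is the sum of theirs. Hence
$$\gamma(f_1f_2)\le\gamma(f_1)+\gamma(f_2).\tag{13}$$

**Theorem 7.2.** *Let $n=3$ and let $d\ge8$ be even. Then the conclusions of Theorem 6.1 hold, and the Zariski closure of $\operatorname{Ext}(\mathcal P^{3,d})$ is*
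$$\operatorname{Sev}\left(d,\tbinom{d-1}2-r\right).$$

**Proof.** Choose real forms $q_1,q_2$ of degree $d/2$ that meet transversally in $d^2/4$ real points. By Bertini's theorem, we can choose this basis of their pencil so that $q_1+\sqrt{-1}\,q_2$ defines a smooth curve. Then $q_1^2+q_2^2$ defines a nodal curve with two components, and its nodes are its $d^2/4$ round zeros.

We have $r<d^2/4$ because $d\ge8$. By Theorem 7.1(ii), we can perturb the form so that $r$ of the critical values at these points stay zero and the others become positive. This gives a real manifold of dimension $N-r$ of $r$-nodal forms. Their complex curves are irreducible and have exactly $r$ nodes.

By Theorem 7.1(i), this manifold is Zariski dense in the stated Severi variety. If one of its members had $\dim E(\Gamma)\ge2$, it would lie in a pencil of curves with the same nodes. So by Theorem 7.1(iii), its general member has $\dim E(\Gamma)=1$. Lemma 5.1 needs no restriction on the size of $d$, and the rest of the proof of Theorem 6.1 applies unchanged. This also shows that the Zariski closure of $\operatorname{Ext}(\mathcal P^{3,d})$ contains the Severi variety.

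For the reverse inclusion, put
$$G(d)=\binom{d-1}2-\frac{d(d+3)}6=\frac{d^2-6d+3}{3}.$$
We prove by induction on even $d\ge2$ that every $f\in\operatorname{Ext}(\mathcal P^{3,d})$ satisfies $\gamma(f)\le G(d)+5/3$, and that $\gamma(f)\le G(d)$ if $d\ge8$. These are closed conditions. By Theorem 2.2 and Lemma 2.3, we may therefore assume that $f$ has at least $r$ real zeros. There are three cases.

(i) Suppose that $f$ is irreducible over $\mathbb C$. Each real zero is a singular point, so its geometric genus is at most $\binom{d-1}2-r\le G(d)$.

(ii) Suppose that $f=f_1f_2$, with nonnegative factors of positive degrees $d_1,d_2$. Both factors are extreme, so (13) and the induction hypothesis give
$$\gamma(f)\le G(d_1)+G(d_2)+\frac{10}3=G(d)+\frac{13-2d_1d_2}{3}.$$
This suffices, because $d_1d_2\ge4$ always and $d_1d_2\ge12$ for $d\ge8$.

(iii) Suppose that neither of these holds. If $f$ were irreducible over $\mathbb R$, it would be a product of two conjugate factors. It would then be a sum of two nonproportional squares, which is not extreme. So $f$ has a proper real irreducible factor $q$, and $q$ changes sign because we are not in case (ii). Thus $q^2$ divides $f$, and the quotient is constant for the same reason. With $a=d/2$, (13) gives
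$$\gamma(f)\le(a-1)(a-2)=G(d)-\frac{a^2-3a-3}{3}.$$
This is always at most $G(d)+5/3$, and it is at most $G(d)$ for $a\ge4$.

Since $\lfloor G(d)\rfloor=\binom{d-1}2-r$, the proof is complete. □

For ternary sextics we have $r=9$, whereas the extreme nonnegative forms have codimension ten by [6, Theorem 2]. So $(3,6)$ is the only exceptional pair in Theorem 6.1 with $n=3$. We have not determined the exceptional pairs with $n\ge4$, nor the exact dimension for copositive forms of odd degree. Quartics need a further idea: a quartic that is singular at two points and vanishes at a third point of their line vanishes on the whole line, so Lemma 3.2 fails. Finally, Theorem 6.1(ii) concerns the typical maximal faces. Smaller maximal faces may occur in a part of the boundary of lower dimension, and we leave open the question of their least dimension.
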